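# Fairness and Utilization When Resources Can Move

Claude

*Autonomous unpublished manuscript*

## Abstract

When a scarce resource is divided among groups with uncertain demand, a natural fairness goal is that a person in need has the same chance of being served in every group. Donahue and Kleinberg studied what this goal costs in utilization when each unit is committed to one group in advance. We determine its cost when resources can move in response to demand.

If groups with independent demands share one supply, we characterize the scale-closed families of distributions for which fairness is always free. They are exactly the families whose members are *new better than used in expectation* (NBUE), a class that contains every log-concave distribution. In this case a truck on any fixed circular route, serving everyone in full until it runs out, is exactly fair if it starts at a suitably random stop. A version that knows none of the distributions is $6/\sqrt T$-fair over $T$ periods and has maximum utilization in every period.

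For arbitrary sharing networks and arbitrarily correlated demands, we find the exact worst-case trade-off for every family of distributions, as a formula in its Lorenz curves. For independent NBUE demands, the worst-case Price of Fairness over all networks and budgets is an explicit constant, about $1.1964$, both offline and online.

## 1 Introduction

Allocation systems for food, medicine and emergency equipment are asked to help as many people as possible, and also to give people in different places the same chance of help. Uncertain demand puts these aims in tension. Stock sent to a place with erratic needs is more likely to go unused, so an efficient planner will tend to neglect that place.

Building on Elzayn et al. (2019), Donahue and Kleinberg (2020) measured this tension by the *Price of Fairness* (PoF). This is the maximum expected number of people served, divided by the same maximum under equal service probabilities. They showed that the PoF is unbounded in general, and they bounded it for power laws in terms of the number of groups. They also found that it equals 1 when the demands are rescalings of one distribution. They asked for a characterization of the cases with PoF equal to 1, and for broader classes with constant PoF.

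In their model, a unit assigned to one group can never help another. In many applications it can: a warehouse supplies several towns, and a mobile pantry takes what one stop leaves to the next. A group's service then depends on the demands of the others, and the problem no longer separates by group.

**The present work: Exact trade-offs for shared resources.** We answer both questions for resources that can move. A planner divides a budget among depots, each of which can reach some of the groups, and ships after demand appears.

1. *When is fairness free?* With one depot and independent demands from a scale-closed family, the PoF is always 1 if and only if the family is NBUE (Theorem 2). The groups may differ in both size and shape of demand. The fair and optimal plan follows a prescribed circular route, never looks ahead, and never holds stock back. It can be approximated without knowing the distributions (Theorem 3).

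2. *What can fairness cost in general?* For every family of distributions, we find the exact worst-case fair service level as a function of the optimal one, over all networks, budgets and correlations (Theorem 1). For example, if all coefficients of variation are at most $c$, fairness costs at most a $c/\sqrt{27}$ fraction of expected demand.

3. *When is the cost a small constant?* For independent NBUE demands, fairness retains more than 83% of the optimal utilization on every network, offline or online. We determine the constant exactly (Theorem 4).

Sharing changes the picture in both directions. Differences of shape stop mattering under full sharing, as long as demand is NBUE. Heavy-tailed Weibull demands with a common shape have PoF 1 without sharing, but can have PoF above 1 with it. Independent exponential demands have PoF 1 with no sharing and with full sharing, yet under partial sharing they are the worst NBUE case. The appendix summarizes the results.

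**Important limitations.** Fairness here concerns service probabilities, so a single period may treat groups very differently. Shipping along an available link is free. The fair plans of Sections 4 and 6 may leave stock idle in order to equalize service, although those of Section 5 never do. Our tightness claims concern exact fairness, and the general formula of Section 4 concerns offline shipping. The decimal constants are numerical evaluations of exact formulas.

## 2 Motivating example

A pharmacy has 3 cases of medicine each week for two clinics. Clinic A always needs 2 cases. Clinic B needs 1 or 3 with equal probability.

Suppose first that the cases must be divided in advance. The split $(2,1)$ uses all three, but it meets all of A's need and only half of B's. The fair split is $(4/3,5/3)$, which meets $2/3$ of each clinic's expected need. Its utilization is $8/3$, so the PoF is $9/8$.

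Now put the cases on a van that hands over whatever is requested until it is empty.

| First stop | Share of A's need met | Share of B's need met | Utilization |
|---|---|---|---|
| A | $1$ | $1/2$ | $3$ |
| B | $1/2$ | $1$ | $3$ |
| Fair coin | $3/4$ | $3/4$ | $3$ |

Fairness has become free, but this depends on the distributions. Suppose B instead needs 8 cases with probability $1/4$ and none otherwise. Its mean is unchanged, yet even as the first stop it has only $3/8$ of its need met. The van can meet $9/16$ of total need, so the PoF is $3/2$. Section 5 identifies the property that separates these two cases.

## 3 Formal model and applications

### 3.1 Model detail

There are $N$ groups. Group $i$ has random demand $C_i\ge0$ with mean $\mu_i\in(0,\infty)$, and $\mu=\sum_i\mu_i$. A finite bipartite *network* links depots to groups. We write $j\sim i$ if depot $j$ can reach group $i$, and assume that every group can be reached.

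A *plan* divides a budget $R>0$ into stocks $v_j\ge0$ before demand is drawn. It then chooses shipments $y_{ji}\ge0$ along links, possibly at random, subject to

$$\sum_i y_{ji}\le v_j,\qquad Y_i:=\sum_j y_{ji}\le C_i .$$

Resources are divisible. Unless stated otherwise, plans are *offline*: shipments may depend on all the demands. An *online* plan sees the demands in a fixed order, and must ship to each group before seeing the next.

The service probability of group $i$ is $q_i=\mathbb E Y_i/\mu_i$. The *utilization* is $U=\sum_i\mathbb EY_i$. A plan is *$\alpha$-fair* if the $q_i$ differ by at most $\alpha$, and *fair* if they are equal. Taking suprema over plans, define

$$u=\sup \frac U\mu,\qquad q=\sup\,\min_i q_i,\qquad \mathrm{PoF}=\frac uq .$$

Scaling down the shipments to better-served groups makes any plan fair, so $q\mu$ is the best fair utilization. We have $0<q\le u\le\min(1,R/\mu)$, and $u=1$ implies $q=1$. With one private depot per group, we recover the fractional model of Donahue and Kleinberg at $\alpha=0$.

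Averaging any plan and a fair plan with weights $\alpha$ and $1-\alpha$ gives an $\alpha$-fair plan. A bound $\mathrm{PoF}\le P$ therefore also bounds the price of $\alpha$-fairness by $1/(\alpha+(1-\alpha)/P)$.

Our bounds are simplest in terms of odds. We write

$$\lambda(x)=\frac{x}{1-x},\qquad\text{so that}\qquad \lambda(x)-\lambda(z)=\frac{x-z}{(1-x)(1-z)}. \tag{1}$$

**Assumptions on demand.** Section 4 needs only finite means. Later sections use the following classes. For $K\ge1$, call $C$ *$K$-NBUE* if

$$\mathbb E(C-x)^+\le K\,\mathbb E[C]\;P(C\ge x)\qquad\text{for all }x>0. \tag{2}$$

The case $K=1$ is the usual NBUE condition. It says that when a group exhausts a stock, its expected remaining need is no larger than its expected need in a fresh period. It holds for constants and for all distributions with increasing hazard rate, including all those with log-concave densities (see Barlow and Proschan 1975).

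The function $x\mapsto\mathbb E(C-x)^+$ is Lipschitz, with derivative $-P(C\ge x)$ almost everywhere. So if $\mathbb EC=1$, condition (2) gives

$$\mathbb E(C-x-Ka)^+\le e^{-a}\,\mathbb E(C-x)^+\qquad\text{for all }x,a\ge0. \tag{3}$$

Integrating (2) over $x$ also gives $\mathbb EC^2\le 2K$.

### 3.2 Application areas and earlier work

- **Stock committed in advance.** Mettanant and Fakcharoenphol (2021) show that allocating in proportion to mean demand is nearly fair and efficient when lower tails are thin. For general convex utility sets, the max-min bounds of Bertsimas, Farias and Trichakis (2011) and Cao, Ding and Granot (2023) deteriorate with the number of players. Ours do not depend on the number of groups.

- **Pooled inventory.** The quantity $q_i$ is also called the fill rate. Zhong et al. (2018), Lyu et al. (2019) and Jiang, Wang and Zhang (2023) characterize which service targets are feasible in a given instance, and attain them with randomized or debt-based priorities. We compare the best common fill rate with the best aggregate one across all instances. In Section 5 we also restrict priorities to rotations of one route.

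- **Mobile pantries.** Lien, Iravani and Smilowitz (2014), Manshadi, Niazadeh and Rodilitz (2021) and Gao, Iravani and Sinclair (2026) study sequential rationing with objectives based on the realized ratios $Y_i/C_i$. Closest to Section 5 are Ma, MacRury and Stein (2025), who randomize a route without lengthening it by reversing it half of the time. For arbitrary independent demands, they guarantee a $0.622$ fraction of any feasible fill rates. For NBUE demands on a circular route, we lose nothing against the unconstrained offline optimum.

## 4 Exact general bounds on the Price of Fairness

For a distribution $F$ with mean $\mu_F$, and for $s\in(0,1]$, let

$$t_F(s)=\frac1{s\mu_F}\int_0^sF^{-1}(r)\,dr .$$

This is the average demand in the quietest $s$ fraction of periods, relative to the mean. It is nondecreasing in $s$, and $s\,t_F(s)$ is the Lorenz curve of $F$.

Let $\mathcal F$ be any family with a nonconstant member, and put $t(s)=\inf_{F\in\mathcal F}t_F(s)$. Then $t(s)<1$ for $s<1$. For $z\in(0,1)$, define $\Phi(z)$ by

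$$\lambda(\Phi(z))=\inf_{0<s<1}\big\{(1-s)\,\lambda(z)+s\,\lambda(t(s))\big\}. \tag{4}$$

The right side is 1-Lipschitz in $\lambda(z)$, so $\Phi$ is continuous. Letting $s\to0$ shows that $\Phi(z)\le z$.

**Theorem 1.** *Consider all networks, all budgets, and all joint demand distributions with marginals in $\mathcal F$. Every instance with $u<1$ satisfies*

$$q\ge\Phi(u).$$

*For every $z\in(0,1)$ there is a sequence of instances with $u\to z$ and $q\to\Phi(z)$. Hence the worst-case PoF is exactly $\sup_{0<z<1}z/\Phi(z)$.*

### 4.1 The guarantee holds on every network

Take a plan $(v,y)$ with utilization $z\mu$, where $0<z<1$, and let $\gamma=\Phi(z)$. By continuity of $\Phi$, it suffices to show $q\ge\gamma$. We may assume $\gamma>0$. Set

$$B=\lambda(z)/\lambda(\gamma)\ge1 .$$

For $w>1$, apply (4) at $s=1-1/w$ and multiply by $w$. This gives $(w-B)\lambda(\gamma)\le(w-1)\lambda(t(s))$, or equivalently

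$$\gamma(w-B)(1-t(s))\le(1-\gamma)(w-1)\,t(s). \tag{5}$$

We use only one property of the demands. For any random variable $\zeta\in[0,1]$,

$$\mathbb E\zeta\ge s\quad\Longrightarrow\quad \mathbb E[\zeta C_i]\ge t(s)\,\mu_i\,\mathbb E\zeta . \tag{6}$$

Indeed, for a given $\mathbb E\zeta$, the quantity $\mathbb E[\zeta C_i]$ is smallest when $\zeta$ selects the lowest outcomes of $C_i$, and $t$ is nondecreasing.

Assume for now that the probability space is finite. The budget needed for service level $\gamma$ is the value of a linear program, whose dual assigns a random price to each depot. We will cap these prices at $B$ while preserving both their means and their pointwise order. Preserving order is what lets the argument ignore the structure of the network.

For a random variable $\pi\ge0$ with $\mathbb E\pi\le1$, let $\sigma(\pi)$ be the largest $\sigma\ge0$ with $\mathbb E\max(\pi,\sigma)\le B$. By continuity, equality holds at $\sigma(\pi)$. Also $\sigma(\pi)\le B$. Define

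$$\hat\pi=B-(\sigma(\pi)-\pi)^+=\pi+B-\max(\pi,\sigma(\pi)).$$

**Lemma 1.** *We have $0\le\hat\pi\le B$ and $\mathbb E\hat\pi=\mathbb E\pi$. If $0\le\rho\le\pi$ pointwise, then $\hat\rho\le\hat\pi$ pointwise.*

*Proof.* The first expression for $\hat\pi$ gives the range, and the second gives the mean. If $\rho\le\pi$, then $\sigma(\rho)\ge\sigma(\pi)$, so the first expression gives the order. ∎

The next lemma bounds what one group loses from the cap.

**Lemma 2.** *If $w$ is a constant, $0\le\rho\le w$ and $\mathbb E\rho\le1$, then*

$$\mathbb E[\rho C_i]-(1-\gamma)w\mu_i\le\gamma\,\mathbb E[\hat\rho\, C_i].$$

*Proof.* Put $C=C_i/\mu_i$, $\sigma=\sigma(\rho)$ and $M=\max(\rho,\sigma)$, so that $\mathbb EM=B$. Since $\hat\rho=\rho+B-M$, the claim is equivalent to

$$\gamma\,\mathbb E[(M-B)C]\le(1-\gamma)\,\mathbb E[(w-\rho)C]. \tag{7}$$

If $w\le B$, then $M\le B$, so the left side is nonpositive and (7) holds.

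Suppose $w>B$, and let $s=1-1/w$. The variable $\zeta=1-\rho/w$ lies in $[0,1]$ and has mean at least $s$. By (6),

$$\mathbb E[(w-\rho)C]\ge(w-1)\,t(s).$$

Next consider

$$\zeta'=\frac{w-M}{w-\sigma}=\min\Big(1,\frac{w-\rho}{w-\sigma}\Big).$$

We have $\zeta\le\zeta'\le1$, so (6) applies with the same $s$. It gives $\mathbb E[(w-M)C]\ge t(s)(w-B)$, and therefore

$$\mathbb E[(M-B)C]\le(w-B)(1-t(s)).$$

These two estimates and (5) prove (7). ∎

**Lemma 3.** *On a finite probability space, budget $R$ suffices to give every group service probability at least $\gamma$.*

*Proof.* Let $R^*$ be the least total stock of a plan with $\mathbb EY_i\ge\gamma\mu_i$ for all $i$. This is the value of a feasible, bounded linear program. Its dual has constants $w_i\ge0$ for the service constraints, random variables $\pi_j\ge0$ for the stock constraints, and random variables $a_i\ge0$ for the demand constraints:

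$$R^*=\max\Big\{\sum_i\big(\gamma w_i\mu_i-\mathbb E[a_iC_i]\big)\ :\ \mathbb E\pi_j\le1,\quad w_i-a_i\le\pi_j\ \text{ for } j\sim i\Big\}.$$

At an optimum we may take $a_i=w_i-\rho_i$, where $\rho_i=\min(w_i,\min_{j\sim i}\pi_j)$. Lemma 2 then gives

$$R^*=\sum_i\big(\mathbb E[\rho_iC_i]-(1-\gamma)w_i\mu_i\big)\le\gamma\sum_i\mathbb E[\hat\rho_iC_i].$$

Now use the given plan $(v,y)$ to write $C_i=\sum_{j\sim i}y_{ji}+(C_i-Y_i)$. By Lemma 1, $\hat\rho_i\le\hat\pi_j$ whenever $j\sim i$, and $\hat\rho_i\le B$. Hence

$$\sum_i\mathbb E[\hat\rho_iC_i]\le\sum_jv_j\,\mathbb E\hat\pi_j+B(1-z)\mu\le R+B(1-z)\mu .$$

Finally, $\gamma B(1-z)=(1-\gamma)z$ and $z\mu\le R$. So $R^*\le\gamma R+(1-\gamma)z\mu\le R$. ∎

For general demands, fix $\varepsilon>0$. Choose a finite partition $\mathcal G$ of the demand space such that $\tilde C_i=\mathbb E[C_i\mid\mathcal G]$ satisfies $\mathbb E|C_i-\tilde C_i|\le\varepsilon\mu_i$ for all $i$. The demands $\tilde C_i$ satisfy (6) for $\mathcal G$-measurable $\zeta$. The shipments $\mathbb E[y\mid\mathcal G]$ are feasible for them and have utilization $z\mu$.

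Lemma 3 therefore gives a plan with service level $\gamma$ for $\tilde C$. Trimming its deliveries to the true demands lowers each $q_i$ by at most $\varepsilon$. Thus $q\ge\gamma$, which proves the first claim of Theorem 1.

### 4.2 The guarantee is tight for every family

If $\Phi(z)=z$, a single group with a suitable budget is a tight instance. Otherwise, the infimum in (4) is approached by pairs $(F,s)$ with $t_F(s)<z$. The next lemma, together with the guarantee just proved, then completes the proof of Theorem 1.

**Lemma 4.** *Let $F\in\mathcal F$ and $\tau=t_F(s)<z$. There are instances in which every marginal is $F$, $u\to z$, and*

$$\limsup\lambda(q)\le(1-s)\lambda(z)+s\lambda(\tau).$$

*Proof.* Let $m=(z-\tau)/(1-z)$ and $m_n=\lceil mn\rceil/n$. There are two regions, each with its own depot.

The first region has $nm_n$ groups with independent demands drawn from $F$. The second has $n$ groups with demands $F^{-1}(V_1),\dots,F^{-1}(V_n)$. With probability $s$, the $V_k$ are independent and uniform on $(0,s)$. Otherwise they are independent and uniform on $(s,1)$. Every marginal is therefore $F$.

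Measure quantities in units of $n\mu_F$, and take the budget to be $m_n+\tau$. By the law of large numbers, demand in the first region tends to $m$. Demand in the second tends either to $\tau$ or to $(1-s\tau)/(1-s)\ge\tau$. So the stocks $(m_n,\tau)$ are fully used in the limit, and $u\to(m+\tau)/(m+1)=z$.

A plan with all $q_i\ge\gamma$ must place at least $\gamma m_n$ in the first depot. This leaves at most $\tau+(1-\gamma)m_n$ for the second. Bound service in the second region by demand in the low state and by stock in the high state:

$$\gamma\le s\tau+(1-s)\big(\tau+(1-\gamma)m_n\big).$$

This forces $\gamma<1$. By (1), it says that $\lambda(\gamma)-\lambda(\tau)\le(1-s)m_n/(1-\tau)$. The right side tends to $(1-s)(\lambda(z)-\lambda(\tau))$. ∎

### 4.3 Two families

**Corollary 1.** *If $\operatorname{Var}(C_i)\le c^2\mu_i^2$ for all $i$, where $c>0$, then $u-q\le c/\sqrt{27}$ on every network and under any correlation. The bound is tight for $c\le\sqrt3$.*

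*Proof.* Assume $u<1$. Take $F$ in this family and $s$ with $\tau=t_F(s)<u$. Define $\gamma\in(\tau,u)$ by $\lambda(\gamma)=(1-s)\lambda(u)+s\lambda(\tau)$. By Theorem 1, it suffices to bound $u-\gamma$ for all such pairs.

Apply Cauchy–Schwarz to the covariance between normalized demand and the indicator of its lowest $s$ fraction. This gives $s(1-\tau)\le c\sqrt{s(1-s)}$. Using (1),

$$\frac{u-\gamma}{1-u}=\frac{s}{1-s}\cdot\frac{\gamma-\tau}{1-\tau}\le\frac{c^2(\gamma-\tau)}{(1-\tau)^3}.$$

The numbers $1-u$, $u-\gamma$ and $\gamma-\tau$ sum to $1-\tau$, so their product is at most $(1-\tau)^3/27$. Hence $(u-\gamma)^2\le c^2/27$.

For tightness, let $\delta=c/\sqrt{27}$. Let $F$ equal $1-3\delta$ with probability $3/4$ and $1+9\delta$ otherwise, so that its mean is 1 and its variance is $c^2$. Taking $s=3/4$ in (4) gives $\Phi(1-\delta)\le1-2\delta$. ∎

**Corollary 2.** *For NBUE marginals with arbitrary correlation, the worst-case PoF is given by Theorem 1 with $t(s)=1+\frac{1-s}{s}\ln(1-s)$. Its value is about $1.235$.*

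*Proof.* Let $C$ be NBUE with mean 1, and let $A$ be an event of probability $1-s$. Put $a=-\ln(1-s)$. By (3),

$$\mathbb E[C\mathbf 1_A]\le a(1-s)+\mathbb E(C-a)^+\le(1-s)\big(1-\ln(1-s)\big).$$

So $t(s)$ is at least the stated function. The exponential distribution attains it. ∎

## 5 PoF equal to 1 exactly for NBUE demand at a shared depot

In this section, one depot reaches all $N\ge2$ groups, and demands are independent. Arrange the groups on a circle, with indices taken modulo $N$.

The *greedy tour from $j$* loads the whole budget and visits $j,j+1,\dots,j-1$ in order. Arriving at group $i$ with stock $x>0$, it delivers $\min(C_i,x)$. If $C_i\ge x$, there is a *stockout* and the tour ends. In total the tour delivers $\min(R,\sum_iC_i)$, the most that any plan can deliver. The only choice left is where to start.

**Theorem 2.** *Let $\mathcal F$ be a family closed under positive rescaling. The following are equivalent.*

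*(a) Every member of $\mathcal F$ is NBUE.*

*(b) For all independent demands from $\mathcal F$, every budget and every circular order, some distribution over starting points makes the greedy tour exactly fair.*

*(c) Every single-depot instance with independent demands from $\mathcal F$ has PoF equal to 1.*

### 5.1 Proof of the characterization

Greedy tours maximize utilization, so (b) implies (c). The other two implications are the next two lemmas.

The idea of the first is to let each tour choose the starting point of the next. A group at which the truck runs out is compensated with a chance of going first next time. The NBUE condition says exactly that this chance need not exceed 1.

**Lemma 5.** *(a) implies (b).*

*Proof.* Let a pointer begin at the starting group. After each visit to a group $i$, the pointer moves to $i+1$, with one exception. If the visit began with stock $x$ and ended in a stockout, the pointer stays at $i$ with probability

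$$\theta_i(x)=\frac{\mathbb E(C_i-x)^+}{\mu_i\,P(C_i\ge x)}.$$

By (2), $\theta_i(x)\le1$. If the denominator vanishes, a stockout has probability zero and we set $\theta_i(x)=0$.

The passage from the pointer's initial position to its final position defines a Markov chain on the $N$ groups. Draw the starting point from a stationary distribution of this chain, and run one tour.

Whether group $i$ is visited, and with what stock, is independent of $C_i$. Given a visit with stock $x$, the pointer moves from $i$ to $i+1$ with probability

$$1-P(C_i\ge x)\,\theta_i(x)=\frac{\mathbb E\min(C_i,x)}{\mu_i}.$$

If $i$ is not visited, it receives nothing and the pointer does not make this move. Averaging, we obtain

$$P(\text{the pointer moves from } i\text{ to }i+1)=q_i .$$

On every tour, arrivals at $i$ balance departures from $i$:

$$\mathbf 1\{\text{starts at }i\}+\mathbf 1\{\text{moves } i-1\to i\}=\mathbf 1\{\text{moves }i\to i+1\}+\mathbf 1\{\text{ends at }i\}.$$

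By stationarity, the first and last terms have equal expectations. Hence $q_{i-1}=q_i$ for every $i$. ∎

**Lemma 6.** *(c) implies (a).*

*Proof.* Suppose that a member $X$ of the family, scaled to have mean 1, violates (2) with $K=1$ at $x=R$. Writing $f=\mathbb E\min(X,R)$, the violation says that $P(X<R)>f$.

Take budget $R$ and two groups with demands $X$ and $\varepsilon X'$, where $X'$ is an independent copy of $X$. The first group can never receive more than $\min(X,R)$, so $q\le f$. By dominated convergence,

$$u=\frac{\mathbb E\min(X+\varepsilon X',R)}{1+\varepsilon}=\frac{f+\varepsilon P(X<R)+o(\varepsilon)}{1+\varepsilon}.$$

This exceeds $f$ for small $\varepsilon>0$, so the PoF exceeds 1. ∎

This proves Theorem 2. Weibull distributions with shape below 1 and Lomax power laws have $\mathbb EC^2>2(\mathbb EC)^2$, so they are not NBUE. Two rescalings of such a distribution can therefore have PoF above 1 at a shared depot, although their PoF is 1 with private depots.

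### 5.2 Indivisible resources

If the budget and the demands are integers, the greedy tour delivers whole units. Lemma 5 then needs (2) only at positive integers $x$.

That weaker condition holds for Bernoulli, binomial, Poisson and geometric demand. These distributions have log-concave tails, so $P(C\ge x+k)\le P(C\ge x)P(C\ge k)$. Summing over $k\ge1$ gives (2) with $K=1$.

**Corollary 3.** *For independent demands of any of these types, any integer budget $R$ and any circular order, some random start gives every group service probability exactly $\mathbb E\min(R,\sum_iC_i)/\mu$.*

For Bernoulli demands, the pointer follows ordinary round robin. The result is an online contention resolution scheme for $R$ units that matches the best offline scheme on every instance.

For $R=1$, this recovers the offline guarantee of Feige and Vondrák (2006), which is at least $1-1/e$ when $\mu\le1$. The tight guarantees for a fixed order and for a randomly reversed order are $1/2$ (Alaei 2014) and $0.622$ (Ma, MacRury and Stein 2025). Lee and Singla (2018) obtain $1-1/e$ with a uniformly random order. Corollary 3 uses only $N$ rotations, with probabilities that depend on the instance.

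### 5.3 Unknown distributions

Elzayn et al. (2019) asked how to allocate fairly when the distributions are unknown and demand is only partly observed. At a shared depot, this can be done without estimating them.

Suppose the tour runs for $T$ periods. Each group has a fixed demand distribution, and demands are independent across groups and periods. Budgets are positive and may vary with the past. The truck observes demand only at the groups it visits, including the one where it runs out.

We replace $\theta_i$ by a counter, in the spirit of deficit round robin (Shreedhar and Varghese 1996). Call a visit a *repeat* if the pointer stayed at that group after its previous visit, and *regular* otherwise.

> **Carry-over rule.** Give each group a balance, initially zero. Each period, run the greedy tour from the pointer. On a regular visit, add the group's demand to its balance. On every visit, subtract the amount delivered. After a stockout, leave the pointer in place if that group's balance is positive. After every other visit, advance the pointer.

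**Theorem 3.** *For NBUE demands, the carry-over rule delivers the maximum possible amount in every period. The service probabilities, averaged over the $T$ periods, differ by at most $6/\sqrt T$.*

The bound does not depend on the number of groups, their sizes or the budgets.

*Proof.* Each period is a greedy tour, which gives the first claim.

Fix a group $i$ and choose units so that $\mu_i=1$. Then $\mathbb EC_i^2\le2$. After period $k$, let $D_k$ be its balance, and let $I_k$ indicate that its next visit will be a repeat. Put $Z_k=D_k-I_k$, so that $Z_0=0$. Let $M_i$ be the total number of pointer moves from $i$ to $i+1$.

The group has $M_i+I_T$ regular visits. Whether it has a regular visit in a given period is independent of its demand in that period. Its expected total delivery is therefore

$$\mathbb E[M_i+I_T]-\mathbb ED_T=\mathbb EM_i-\mathbb EZ_T .$$

The pointer travels around the circle in one direction, so the counts $M_i$ differ by at most 1 across groups. It thus suffices to prove

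$$-2\sqrt T\le\mathbb EZ_T\le3\sqrt T,$$

since the fairness gap is then at most $(1+5\sqrt T)/T\le 6/\sqrt T$.

*Lower bound.* The balance decreases only on repeat visits, and these begin with a positive balance. So $D_T\ge-C_{\max}$, where $C_{\max}$ is the group's largest demand over the $T$ periods. If $I_T=1$, then $D_T>0$. Hence $Z_T\ge-\max(1,C_{\max})$, and

$$\mathbb E\max(1,C_{\max})\le\sqrt{1+T\,\mathbb EC_i^2}\le2\sqrt T .$$

*Upper bound.* Suppose the group is visited in period $k$, with stock $x$ and demand $C$. Then

$$D_k-D_{k-1}=(C-x)^+-I_{k-1}C,\qquad I_k=\mathbf 1\{C\ge x\}\,\mathbf 1\{D_k>0\}.$$

Define

$$\xi_k=\big[(C-x)^+-\mathbf 1\{C\ge x\}\big]-I_{k-1}(C-1),$$

and set $\xi_k=0$ if there is no visit. If $D_k>0$, then $Z_k=Z_{k-1}+\xi_k$. If $D_k\le0$, then $Z_k\le0$. In both cases,

$$(Z_k^+)^2\le(Z_{k-1}^++\xi_k)^2 .$$

Condition on everything observed before the visit. By (2), $\xi_k$ has nonpositive mean. Its $L^2$ norm is at most $\|\max(C,1)\|_2+\|C-1\|_2\le\sqrt3+1<3$. Therefore $\mathbb E(Z_k^+)^2\le\mathbb E(Z_{k-1}^+)^2+9$, and so $\mathbb EZ_T\le3\sqrt T$. ∎

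## 6 PoF bounded by a small constant on every network

We now allow any network, and keep the demands independent. For $\gamma\in(0,1)$, let

$$h(\gamma)=\frac{(1-\gamma)^{-1/\gamma}}{e}.$$

Since $\ln h(\gamma)=\sum_{n\ge1}\gamma^n/(n+1)$, this function increases continuously from 1 to $\infty$.

**Theorem 4.** *Suppose the demands are independent and $K$-NBUE. Define $u$ and $q$ either both over offline plans, or both over online plans for a fixed order. On every network, if $u<1$, then*

$$\lambda(u)\le K\,h(q)\,\lambda(q).$$

*In both settings, equality is approached at every value of $q\in(0,1)$. Hence the worst-case PoF is exactly*

$$\sup_{0<\gamma<1}\ \Big(\gamma+\frac eK(1-\gamma)^{1+1/\gamma}\Big)^{-1}.$$

*For NBUE demand this is about $1.1964$, and it is approached using exponential demands alone.*

The fair plan is easy to describe. Shrink an efficient plan by a factor $\gamma$, and use the freed stock as private reserves, in proportion to each group's expected unmet need. The proof has three steps: put the efficient plan in a convenient form, bound the reserves, and construct tight instances.

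**Lemma 7.** *Any plan can be replaced by one of the same type, with the same stocks and no less utilization, in which $Y_i=\min(C_i,A_i)$ for some $A_i\ge0$ independent of $C_i$.*

*Proof.* In the offline case, process the groups in order. Let $A_i$ be the most that the stocks could supply to group $i$, ignoring its demand, while also supplying $Y_1,\dots,Y_{i-1}$ to the earlier groups. Set $Y_i=\min(C_i,A_i)$. Then $A_i$ depends only on earlier demands.

The vector $Y$ can be delivered, and no coordinate can be raised within its demand while the others stay fixed. The corresponding flow therefore has no augmenting path, so it is a maximum flow.

In the online case, simulate the original plan. At each group, first make its prescribed shipments as far as the remaining stocks allow. Then draw on adjacent depots until the demand is met or they are empty.

Each depot is either emptied or makes all its prescribed shipments, so it ships at least as much as before. Let $A_i$ be the stock adjacent to $i$ when it is reached. This depends only on earlier demands and on the plan's randomness. ∎

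**Lemma 8.** *Let $C$ be $K$-NBUE, and let $Y=\min(C,A)$ with $A\ge0$ independent of $C$. For $\gamma\in(0,1)$, set $r=K\gamma h(\gamma)\,\mathbb E(C-Y)$. Then*

$$\mathbb E\min(C,\gamma Y+r)\ge\gamma\,\mathbb EC .$$

*Proof.* Normalize $\mathbb EC=1$. Put $\delta=\mathbb E(C-Y)$ and $L=-\ln(1-\gamma)$, so that $h(\gamma)=e^{L/\gamma-1}$. Suppose that $a,b\ge0$ satisfy

$$\gamma a+(1-\gamma)b\le\gamma h(\gamma)\,\delta. \tag{8}$$

We use convexity of the positive part, the identity $(C-Y-Ka)^+=(C-A-Ka)^+$, and (3) conditional on $A$:

$$\begin{aligned}\mathbb E(C-\gamma Y-r)^+&\le\gamma\,\mathbb E(C-A-Ka)^++(1-\gamma)\,\mathbb E(C-Kb)^+\\&\le\gamma\delta e^{-a}+(1-\gamma)e^{-b}.\end{aligned} \tag{9}$$

It remains to choose $a$ and $b$ satisfying (8) so that (9) is at most $1-\gamma$.

If $\delta\ge1-\gamma$, take $a=L+\ln\delta$ and $b=L$. Then (9) equals $1-\gamma$. Condition (8) follows from $\ln x\le x/e$:

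$$\gamma a+(1-\gamma)b=\gamma\ln(\delta e^{L/\gamma})\le\gamma h(\gamma)\,\delta .$$

If $\delta<1-\gamma$, take $a=0$ and $b=L\delta/(1-\gamma)$. By Bernoulli's inequality,

$$e^{-b}=(1-\gamma)^{\delta/(1-\gamma)}\le1-\frac{\gamma\delta}{1-\gamma},$$

so (9) is at most $1-\gamma$. Condition (8) holds because $L/\gamma\le e^{L/\gamma-1}$. ∎

To obtain the inequality in Theorem 4, take a plan of the form in Lemma 7, with utilization $z\mu$ and $0<z<1$. Choose $\gamma$ so that $\lambda(z)=Kh(\gamma)\lambda(\gamma)$.

Scale all stocks and shipments by $\gamma$. For each group, place the reserve $r_i$ from Lemma 8 at any adjacent depot, and draw on it after the scaled shipments. This plan is online if the original was. By Lemma 8, every group has service probability at least $\gamma$. The total stock is

$$\gamma R+K\gamma h(\gamma)(1-z)\mu=\gamma R+(1-\gamma)z\mu\le R .$$

So $q\ge\gamma$, and hence $\lambda(z)\le Kh(q)\lambda(q)$. Letting $z\to u$ proves the inequality.

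**Lemma 9.** *For each $\gamma\in(0,1)$ there are instances, offline or online, with independent $K$-NBUE demands, $q\le\gamma$, and $\lambda(u)\to Kh(\gamma)\lambda(\gamma)$.*

*Proof.* Let $X$ be zero with probability $1-1/K$, and otherwise exponential with mean $K$. Then $\mathbb EX=1$ and $\mathbb E(X-x)^+=e^{-x/K}$, and $X$ is $K$-NBUE. With $L=-\ln(1-\gamma)$, set

$$x=K(L/\gamma-1),\qquad \delta=e^{-x/K}=\frac1{h(\gamma)},$$

$$b=\mathbb E(x-X)^+=x-1+\delta,\qquad m=\frac{KL-x}{1-\gamma}.$$

These are positive because $\gamma<L<\gamma/(1-\gamma)$. The budget is

$$R=x+m=KL+\gamma m=K\lambda(\gamma).$$

There are three sets of $n$ groups, with independent demands, arriving in the following order.

1. Each group in the first set has demand distributed as $X/n$, and is linked to a depot of its own.
2. Each group in the second set has demand distributed as $bX/n$, and is linked to all $n$ of those depots.
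3. Each group in the third set has demand distributed as $mX/n$. These groups share one further depot.

The total mean demand is $\mu=1+b+m=R+\delta$.

Place $x/n$ in each of the first $n$ depots and $m$ in the last, and serve greedily. By the law of large numbers, the stock left by the first set tends to $b$. Demand in the second set also tends to $b$, and demand in the third tends to $m$. So utilization tends to $R$, and $\lambda(u)\to R/\delta=Kh(\gamma)\lambda(\gamma)$.

Now consider any plan with all $q_i\ge\gamma'$. It needs at least $-(K/n)\ln(1-\gamma')$ in each of the first $n$ depots, and at least $\gamma'm$ in the last. Thus

$$-K\ln(1-\gamma')+\gamma'm\le KL+\gamma m,$$

which forces $\gamma'\le\gamma$. ∎

Combined with the inequality already proved, Lemma 9 gives $q\to\gamma$. Solving the inequality for $u/q$ gives the stated supremum. This completes the proof of Theorem 4.

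## 7 Conclusion

We have determined the cost of equal service probabilities when resources can follow demand. At a shared depot with independent demands, the NBUE condition marks exactly when that cost vanishes, and choosing the start of a fixed route is enough to remove it. On general networks, the worst-case cost is a function of the Lorenz curves of demand. For independent NBUE demand, it is less than a sixth of the optimal utilization.

Several questions remain. The exact trade-off for online plans with correlated demand is open, since the capping operation of Section 4 need not respect the order in which information arrives. Tight bounds for $\alpha>0$ would show how quickly the cost falls as fairness is relaxed. It would also be useful to know whether the carry-over rule extends to settings where unserved people return in later periods.

## References

- S. Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. *SIAM Journal on Computing*, 2014.
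- R. E. Barlow and F. Proschan. *Statistical Theory of Reliability and Life Testing*. 1975.
- D. Bertsimas, V. F. Farias and N. Trichakis. The price of fairness. *Operations Research*, 2011.
- Y. Cao, Y. Ding and D. Granot. Tight bounds for the price of fairness. arXiv:2311.18339, 2023.
- K. Donahue and J. Kleinberg. Fairness and utilization in allocating resources with uncertain demand. FAT\* 2020. arXiv:1906.09050.
- H. Elzayn, S. Jabbari, C. Jung, M. Kearns, S. Neel, A. Roth and Z. Schutzman. Fair algorithms for learning in allocation problems. FAT\* 2019.
- U. Feige and J. Vondrák. Approximation algorithms for allocation problems: Improving the factor of $1-1/e$. FOCS 2006.
- H. Gao, S. M. R. Iravani and S. R. Sinclair. Sequential fair allocation and routing in nonprofit operations. arXiv:2606.19278, 2026.
- J. Jiang, S. Wang and J. Zhang. Achieving high individual service levels without safety stock? Optimal rationing policy of pooled resources. *Operations Research*, 2023.
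- E. Lee and S. Singla. Optimal online contention resolution schemes via ex-ante prophet inequalities. ESA 2018.
- R. W. Lien, S. M. R. Iravani and K. R. Smilowitz. Sequential resource allocation for nonprofit operations. *Operations Research*, 2014.
- G. Lyu, W. C. Cheung, M. C. Chou, C.-P. Teo, Z. Zheng and Y. Zhong. Capacity allocation in flexible production networks: Theory and applications. *Management Science*, 2019.
- W. Ma, C. MacRury and C. Stein. Forward-backward contention resolution schemes for fair rationing. arXiv:2502.09521, 2025.
- V. Manshadi, R. Niazadeh and S. Rodilitz. Fair dynamic rationing. arXiv:2102.01240, 2021.
- V. Mettanant and J. Fakcharoenphol. Fair resource allocation for demands with sharp lower tail inequalities. arXiv:2101.12403, 2021.
- M. Shreedhar and G. Varghese. Efficient fair queuing using deficit round-robin. *IEEE/ACM Transactions on Networking*, 1996.
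- Y. Zhong, Z. Zheng, M. C. Chou and C.-P. Teo. Resource pooling and allocation policies to deliver differentiated service. *Management Science*, 2018.

## Appendix: Summary table

| Network | Demand | Exact worst case | Result |
|---|---|---|---|
| One depot, fixed circular route with random start | Independent NBUE | PoF $=1$; no larger scale-closed class has this property | Theorem 2 |
| Any, offline or online | Independent NBUE | PoF $\approx1.1964$ | Theorem 4 |
| Any, offline | NBUE, any correlation | PoF $\approx1.235$ | Corollary 2 |
| Any, offline | Coefficient of variation at most $c\le\sqrt3$, any correlation | $u-q=c/\sqrt{27}$ | Corollary 1 |
| Any, offline | Any family, any correlation | $q=\Phi(u)$ | Theorem 1 |
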